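# Bootstrap Approximation over Sparsely Convex Sets: The Sharp Cost of Entrywise Covariance Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier bootstrap tests for high-dimensional time series, including the matrix change point tests of Zhang and Chan (2024), rest on a comparison of two centered Gaussian laws on $\mathbb R^p$ over generalized $s$-sparsely convex sets. The covariance matrices differ by at most $\Delta$ in each entry, and one of them is non-degenerate on each admissible support. Existing bounds require $\Delta s^3\log^2p\to0$. We show that the exponent $3$ can be lowered to $5/2$ and no further. For fixed $\varepsilon>0$, large $p$ and $p^{\varepsilon}\le s\le p^{1/2-\varepsilon}$, the worst-case error has exact order $\min\{1,\Delta^{1/2}(s\log p)^{5/4}\}$. We also find the exact order for $\sqrt p\le s\le cp$. With suitable sample size and bandwidth, the kernel bootstrap attains these orders on 2-dependent Gaussian data with bounded variances. If variances may grow polynomially and $p\ge s^5$, the exponent $5/2$ persists under non-degeneracy on all supports of size $s$. Under non-degeneracy on all supports of size $2s$, the exact order is $\min\{1,\Delta s^2\log p\}$ for $s\le p^{1/2-\varepsilon}$.

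## 1 Introduction

Many tests for high-dimensional time series pool evidence within small groups of coordinates and then scan over the groups. The matrix change point tests of Zhang and Chan (2024) are an example. They take Euclidean norms of CUSUM statistics within a row, a column or an arbitrary set of $s$ entries, and maximize over these sets and over time. The acceptance region is $s$-sparsely convex, and the critical value comes from a Gaussian law with estimated covariance. Validity therefore depends on the following question. If two $p\times p$ covariance matrices differ by at most $\Delta$ in every entry, how different can the Gaussian probabilities of such a set be?

For rectangles, where $s=1$, the question is well understood. Chernozhukov et al. (2013, 2015) obtained bounds of order $\Delta^{1/3}$ up to logarithms, and Chernozhukov et al. (2022) reached the sharp order $\Delta^{1/2}\log p$. Linear or nearly linear bounds hold under a lower eigenvalue bound (Fang and Koike, 2021) or a correlation gap (Chernozhukov et al., 2026b). They also hold when the error is measured relative to the variances of pairwise contrasts (Lopes and Masini, 2026; Chernozhukov and Koike, 2026).

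Sparsely convex sets were introduced by Chernozhukov et al. (2017) and studied under temporal dependence by Chang et al. (2024). Both papers pass to rectangles through polytopes with about $(pN)^{s^2}$ facets, where $N$ is the sample size. Zhang and Chan (2024) reduced the facet count to about $(pN)^s$. The leading term of the bootstrap bound in their Theorem 2 is
$$
s\Delta^{1/3}(\log p)^{2/3}=(\Delta s^3\log^2p)^{1/3}. \tag{1.1}
$$
Inserting the sharp rectangle bound into their reduction changes the outer power from $1/3$ to $1/2$, but still requires $\Delta s^3\log^2p\to0$. We know of no weaker requirement under their non-degeneracy condition, and of no lower bound that identifies the correct power of $s$.

This paper determines that power. First, we prove a comparison inequality that needs only $\Delta(s\log p)^{5/2}\to0$. Second, we construct examples that attain it, including the power of $\Delta$ and the logarithm, when $p^\varepsilon\le s\le p^{1/2-\varepsilon}$. The upper and lower bounds also match for $\sqrt p\le s\le cp$, which covers the choice $s=\sqrt p$ in the simulations of Zhang and Chan. Third, we examine stronger non-degeneracy conditions. Requiring non-degeneracy on every support of size $s$ does not lower the exponent when variances are unrestricted and $p\ge s^5$. Requiring it on every support of size $2s$ lowers the exponent to $2$.

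Section 2 sets up the problem. Section 3 gives the matching bounds and a time series that attains them. Section 4 treats the stronger conditions, and Section 5 lists what remains open. All proofs are in the Supplementary Material at the end.

## 2 The comparison problem

In this section we recall the setting of Zhang and Chan (2024) and fix notation.

### 2.1 Sparsely convex sets

Let $1\le s\le p$. Let $\mathcal I_0$ consist of all subsets of $[p]=\{1,\dots,p\}$ with at most $s$ elements, and let $\mathcal I\subseteq\mathcal I_0$.

**Definition 1 (Generalized sparsely convex sets).** The class $\mathcal A(s,\mathcal I)$ consists of the finite intersections of convex subsets of $\mathbb R^p$, each of whose indicator functions has a member of $\mathcal I$ as its set of active coordinates.

For $G\sim\mathcal N(0,\Xi)$ and $G'\sim\mathcal N(0,\Xi')$, put
$$
\rho_{\mathcal I}(\Xi,\Xi')=\sup_{A\in\mathcal A(s,\mathcal I)}|\mathbb P(G\in A)-\mathbb P(G'\in A)|.
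$$
The non-degeneracy condition of Zhang and Chan is equivalent to the following.

- **(Moment)** $\lambda_{\min}(\Xi_{JJ})\ge b^2$ for every $J\in\mathcal I$.

All statements below take $b=1$. For general $b$, replace $\Delta$ by $\Delta/b^2$. The worst-case error $\mathcal E(s,p,\Delta)$ is the supremum of $\rho_{\mathcal I}(\Xi,\Xi')$ over all $\mathcal I$, all $\Xi$ satisfying (Moment), and all covariance matrices $\Xi'$ with $\|\Xi'-\Xi\|_{\max}\le\Delta$.

### 2.2 The multiplier bootstrap

Given centered data $Z_1,\dots,Z_N\in\mathbb R^p$, let $\Xi=\operatorname{Cov}(N^{-1/2}\sum_tZ_t)$. With a positive definite kernel $\mathcal K$ and bandwidth $l_N$, the dependent Gaussian multiplier bootstrap has conditional law $\mathcal N(0,\widehat\Xi_N)$, where
$$
\widehat\Xi_N=\frac1N\sum_{t,t'}\mathcal K\Big(\frac{t-t'}{l_N}\Big)(Z_t-\bar Z)(Z_{t'}-\bar Z)^\top .
$$
The quantity bounded in (1.1) is $\rho_N^B=\rho_{\mathcal I}(\Xi,\widehat\Xi_N)$, with $\Delta$ equal to $\Delta_N=\|\widehat\Xi_N-\Xi\|_{\max}$.

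We write $M[v]=v^\top Mv$. The letters $c,C$ denote positive universal constants, and $C_0$ is a sufficiently large universal constant. A subscript $\varepsilon$ indicates dependence on $\varepsilon$. Finally, set
$$
L=s\log(ep/s),\qquad \Lambda=\min(L,\sqrt p),
$$
$$
L_*=s\log\min(s,p/s),\qquad \Lambda_*=s\log(1+\sqrt p/s).
$$

## 3 Sharp approximation bounds

We give the upper bound first, then the lower bound, and then a time series on which the bootstrap attains both.

### 3.1 An improved upper bound

**Theorem 1.** *Let $1\le s\le p$. If $\Xi$ satisfies (Moment) and $\|\Xi'-\Xi\|_{\max}\le\Delta$, then*
$$
\rho_{\mathcal I}(\Xi,\Xi')\le C\big\{\Delta\,\Lambda L\min(s,\sqrt L)\big\}^{1/2}\le C\Delta^{1/2}L^{5/4}.
$$

In particular, $\rho_N^B\le C\Delta_N^{1/2}L^{5/4}$ for every realization of the data. No tail condition, upper variance bound or relation between $p$ and $N$ is needed.

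**Remark 1 (Source of the improvement).** The reduction to rectangles allows the covariance of every pair of sparse linear forms to change by $s\Delta$. These changes all come from one $p\times p$ matrix, so they are strongly constrained. Maurey's sampling argument (Pisier, 1981; Carl, 1985) splits the sparse unit vectors into at most $(3ep/k)^k$ classes, within which increment variances change by only $O(\Delta\sqrt{sL/k})$. We combine the scales $k$ into a chaining-type Gaussian process with expected supremum $O(\Delta^{1/2}L^{3/4})$, and then apply Slepian's inequality. For comparison, the general bound of Chatterjee (2005) on the change in an expected maximum is of order $(\Delta sL)^{1/2}$ for $e^{L}$ sparse unit vectors.

### 3.2 A matching lower bound

**Theorem 2.** *Let $C_0\le s\le p/C_0$ and $\Delta>0$. There exist $\mathcal I\subseteq\mathcal I_0$ and covariance matrices $\Xi,\Xi'$, both satisfying (Moment) and with diagonal entries at most $8$, such that $\|\Xi'-\Xi\|_{\max}\le\Delta$ and*
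$$
\rho_{\mathcal I}(\Xi,\Xi')\ge c\min\big\{1,(\Delta\Lambda_*L_*^{3/2})^{1/2}\big\}.
$$

**Corollary 1.** *Fix $0<\varepsilon<1/4$. For all sufficiently large $p$ and all $\Delta>0$,*
$$
\mathcal E(s,p,\Delta)\asymp_\varepsilon
\begin{cases}
\min\{1,\ \Delta^{1/2}(s\log p)^{5/4}\}, & p^\varepsilon\le s\le p^{1/2-\varepsilon},\\[2pt]
\min\{1,\ \Delta^{1/2}p^{1/4}(s\log(p/s))^{3/4}\}, & \sqrt p\le s\le p/C_0 .
\end{cases}
$$
*For every $C_0\le s\le p/C_0$, Theorems 1 and 2 determine $\mathcal E(s,p,\Delta)$ within a factor $C(\log p)^{3/4}$.*

**Remark 2 (The extremal example).** The example is a maximum of sparse linear forms that splits into two independent terms. The first has constant probability of falling in a window of width of order $\Lambda_*^{-1/2}$. The second has a mean that moves by order $\Delta^{1/2}L_*^{3/4}$ when nearly uncorrelated variables of low rank are replaced by independent ones.

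Adding a small perturbation to a concentrated maximum is a device used for rectangles by Chernozhukov et al. (2022, 2026a). Our first term is a sparse version of the random polytope of Nazarov (2003), analyzed by a second moment calculation familiar from sparse detection (Baraud, 2002). The second term uses the nearly orthogonal vectors of DeVore (2007), and it produces the fractional exponent.

### 3.3 Attainment by the kernel bootstrap

The extremal pair arises from the bias of the quadratic spectral estimator of Andrews (1991), which is the estimator used by Zhang and Chan.

**Theorem 3.** *Fix $0<\varepsilon<1/4$ and $0<\iota\le\varepsilon/40$. Let $p\to\infty$, with $s$ in either of the two ranges displayed in Corollary 1 and $p^{-3}\le\Delta\le(\Lambda L^{3/2})^{-1}$. Take $N=p^{10}$, the quadratic spectral kernel, and $l_N=N^\iota$. For large $p$ there exist $\mathcal I$ and a stationary, centered, 2-dependent Gaussian sequence that has coordinate variances at most $C$ and satisfies (Moment), such that with probability tending to one,*
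$$
\Delta_N\le C\Delta\qquad\text{and}\qquad \rho_N^B\ge c_\varepsilon(\Delta\Lambda L^{3/2})^{1/2}.
$$

These data meet the mixing and sub-exponential conditions of Zhang and Chan with universal constants. The kernel and bandwidth meet their Assumption 4. In the first range of $s$, the bootstrap can therefore be inconsistent over $\mathcal A(s,\mathcal I)$ although $\Delta_N=O_{\mathbb P}\{(s\log p)^{-5/2}\}$.

## 4 The role of non-degeneracy

The collection $\mathcal I$ in Theorem 2 is a proper subset of $\mathcal I_0$. In this section we take $\mathcal I=\mathcal I_0$, which gives the original class of Chernozhukov et al. (2017).

### 4.1 All supports of size $s$

**Theorem 4.** *Let $s\ge C_0$, $p\ge s^5$ and $0<\Delta\le1$. There exist $\Xi,\Xi'$, both satisfying (Moment) with $\mathcal I=\mathcal I_0$ and with diagonal entries at most $s^C/\Delta$, such that $\|\Xi'-\Xi\|_{\max}\le\Delta$ and*
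$$
\rho_{\mathcal I_0}(\Xi,\Xi')\ge c\min\{1,\Delta^{1/2}(s\log s)^{5/4}\}.
$$

Hence Theorem 1, which places no upper bound on variances, is also sharp for the original class when $s^5\le p\le s^K$ with $K$ fixed. The proof appends check coordinates to the example of Theorem 2, in the spirit of the locally dense codes of Dumer et al. (2003).

### 4.2 All supports of size $2s$

**Theorem 5.** *(i) If $\Xi[v]\ge\|v\|_2^2$ for every $2s$-sparse $v$, and $\|\Xi'-\Xi\|_{\max}\le\Delta$, then $\rho_{\mathcal I_0}(\Xi,\Xi')\le C\Delta sL$.*

*(ii) Fix $0<\varepsilon<1/2$. For all sufficiently large $p$, all $1\le s\le p^{1/2-\varepsilon}$ and all $\Delta>0$,*
$$
\rho_{\mathcal I_0}(I_p,\ I_p+\Delta\mathbf 1\mathbf 1^\top)\ge c_\varepsilon\min\{1,\Delta s^2\log p\}.
$$

**Remark 3 (Why the exponent changes).** Part (i) is a direct consequence of Proposition 5 of Chernozhukov and Koike (2026), and our addition is the matching part (ii). The difference of two facet normals is $2s$-sparse. Condition (Moment) allows its variance to be arbitrarily small, whereas the condition in part (i) does not. Part (ii) shows that even an identity covariance does not permit an exponent below $2$.

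## 5 Discussion

We have found how far the bootstrap bound of Zhang and Chan (2024) can be improved as a function of the entrywise covariance error. Under their non-degeneracy condition, and for $p^\varepsilon\le s\le p^{1/2-\varepsilon}$, the critical error is $(s\log p)^{-5/2}$.

The lower bounds concern the whole class of sets and bounds expressed through $\Delta_N$. A particular test statistic, or a finer measure of covariance error, may allow more. We have not studied the separate step that approximates a dependent sum by a Gaussian vector.

Two questions remain. The first is the exact logarithmic factor outside the two ranges of Corollary 1. The second is whether Theorem 4 holds with bounded variances. For that problem, with $s\le p^{1/2-\varepsilon}$, Theorems 1 and 5 place the exponent between $2$ and $5/2$.

## Supplementary Material

Throughout, $g$ denotes a standard Gaussian vector of the appropriate dimension.

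### S1 Preliminaries

The bounds in Theorems 1 and 5(i) are trivial if $s\Delta>1/2$. When proving them we may therefore assume $s\Delta\le1/2$, so that $\lambda_{\min}(\Xi'_{JJ})\ge1/2$ for $J\in\mathcal I$.

The boundary of a convex subset of $\mathbb R^J$ is then null for both $G_J$ and $G'_J$. A closed convex set is a countable intersection of closed half-spaces. By continuity of probability, it suffices to treat
$$
A=\{x:v^\top x\le t_v\ \text{for all }v\in V\}, \tag{S.1}
$$
where $V$ is a finite set of unit vectors, each supported within a member of $\mathcal I$. Our bounds will not depend on $|V|$.

Let $\sigma_v^2=\Xi[v]\ge1$. Since $|\mathcal I|\le(ep/s)^s$, the Cauchy–Schwarz inequality and Gaussian concentration give
$$
\mathbb E\max_{v\in V}\frac{|v^\top G|}{\sigma_v}\le\mathbb E\max_{J\in\mathcal I}\|\Xi_{JJ}^{-1/2}G_J\|_2\le\sqrt s+\sqrt{2L}\le3\sqrt L. \tag{S.2}
$$

**Lemma 1.** *If $(U_v)_{v\in V}$ is independent of $G$, then*
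$$
\big|\mathbb P(v^\top G+U_v\le t_v\ \text{for all }v)-\mathbb P(G\in A)\big|\le C\sqrt\Lambda\;\mathbb E\max_v|U_v|.
$$
*The same holds with $G'$ in place of $G$.*

*Proof.* Write $v^\top G=\sigma_vu_v^\top g$ with unit vectors $u_v\in\mathbb R^p$. Consider any polyhedron whose outer normals are among the $u_v$.

Its Gaussian surface area is at most $4p^{1/4}$, as is that of every convex set in $\mathbb R^p$ (Ball, 1993). It is also at most $\mathbb E(\max_vu_v^\top g)_+$, as in Chernozhukov and Koike (2026, Theorem 1). Indeed, the half-cylinders erected outward on the facets have disjoint interiors. The Gaussian integral of $u_v^\top x$ over the half-cylinder with direction $u_v$ equals the Gaussian area of its base facet. By (S.2), the surface area is thus at most $4\sqrt\Lambda$.

Changing every $t_v$ by $h$ moves each hyperplane by at most $|h|$ in the coordinates $g$. By the coarea formula, the probability changes by at most $4\sqrt\Lambda\,|h|$. Now condition on $U$ and take $h=\pm\max_v|U_v|$. For the last claim, apply this argument to $\sqrt2\,G'$. ∎

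### S2 Proof of Theorem 1

Put $D=\Xi'-\Xi$ and $\omega^2=\Delta L\min(s,\sqrt L)$. We may assume $\Delta>0$.

**Lemma 2.** *There is a centered Gaussian vector $(W_v)_{v\in V}$ such that*
$$
\mathbb E(W_v-W_{v'})^2\ge|D[v-v']|\quad\text{for all }v,v'\in V,\qquad \mathbb E\max_v|W_v|\le C\omega .
$$

*Proof.* Let $\|y\|_{(s)}=\max_{|J|=s}\|y_J\|_2$. Suppose that $\mathbb Ee^{\lambda y_j}\le e^{\lambda^2\nu^2/2}$ for all $\lambda\in\mathbb R$ and $j\in[p]$. Then $\mathbb Ee^{y_j^2/(4\nu^2)}\le\sqrt2$, and two applications of Jensen's inequality give
$$
\exp\Big(\frac{\mathbb E\|y\|_{(s)}^2}{4s\nu^2}\Big)\le\frac1s\sum_{j=1}^p\mathbb Ee^{y_j^2/(4\nu^2)}\le\frac{ep}s,
\qquad\text{so}\qquad \mathbb E\|y\|_{(s)}^2\le4\nu^2L. \tag{S.3}
$$

If $s\le\sqrt L$, take $W_v=\sqrt{2s\Delta}\,v^\top g$. This works by (S.3), because $|D[w]|\le\Delta\|w\|_1^2\le2s\Delta\|w\|_2^2$ for $2s$-sparse $w$.

Otherwise $\omega^2=\Delta L^{3/2}$. Let $i_0=\lfloor\log_2s\rfloor$. We construct partitions $\mathcal P_0=\{V\},\mathcal P_1,\dots$ of $V$.

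*Levels $1\le i\le i_0$.* Let $k=2^i$ and fix $v\in V$. Draw a random vector that equals $\sqrt s\operatorname{sgn}(v_j)e_j$ with probability $|v_j|/\sqrt s$, and equals $0$ with the remaining probability. This is possible since $\|v\|_1\le\sqrt s$. Let $z$ be the average of $k$ independent draws, so that $\mathbb Ez=v$.

By Hoeffding's lemma, (S.3) applies to $y=D(z-v)$ with $\nu^2=s\Delta^2/k$. Hence some realization $z_i(v)$ satisfies
$$
\|D(z_i(v)-v)\|_{(s)}\le2\Delta\sqrt{sL/k}.
$$
Let $\mathcal P_i$ group the vectors $v$ by the value of $z_i(v)$. Then $|\mathcal P_i|\le\binom{2p+k}{k}\le(3ep/k)^k$, and two vectors in the same cell satisfy
$$
\|D(v-v')\|_{(s)}\le4\Delta\sqrt{sL/2^i}. \tag{S.4}
$$
This also holds for $i=0$, since the left side never exceeds $2s\Delta$.

*Levels $i>i_0$.* Assign to each $v$ a set $J$ of size $s$ containing its support. Assign to it also a nearest point of a fixed $2^{-(i-i_0)/2}$-net of the unit sphere of $\mathbb R^J$. The net can be chosen with at most $(3\cdot2^{(i-i_0)/2})^s$ points. Let $\mathcal P_i$ refine $\mathcal P_{i_0}$ by these two labels. Two vectors in the same cell satisfy $\|v-v'\|_2\le2\cdot2^{-(i-i_0)/2}$.

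*Combining the levels.* A $2s$-sparse vector $w$ satisfies $|D[w]|\le\sqrt2\|w\|_2\|Dw\|_{(s)}$. For every $i\ge0$, two vectors in the same cell of $\mathcal P_i$ therefore satisfy
$$
|D[v-v']|\le\delta_i:=12\Delta\sqrt{sL/2^i}.
$$
The counts above give, for $i\ge1$,
$$
\log(2|\mathcal P_i|)\le CL(1+|i-i_0|)\min(1,2^{i-i_0}).
$$

Since $V$ is finite, some $\mathcal P_{i_1}$ with $i_1\ge1$ consists of singletons. Attach an independent standard normal $g_{i,P}$ to each cell $P$ of each $\mathcal P_i$, and define
$$
W_v=\sum_{i=1}^{i_1}\sqrt{\delta_{i-1}}\;g_{i,\mathcal P_i(v)},
$$
where $\mathcal P_i(v)$ is the cell containing $v$. If $i$ is the first level that separates $v$ and $v'$, then $\mathbb E(W_v-W_{v'})^2\ge2\delta_{i-1}\ge|D[v-v']|$. Finally, $\delta_{i-1}\le C\Delta\sqrt L\,2^{(i_0-i)/2}$, so
$$
\mathbb E\max_v|W_v|\le\sum_i\sqrt{2\delta_{i-1}\log(2|\mathcal P_i|)}\le C\Delta^{1/2}L^{3/4}\sum_i\sqrt{1+|i-i_0|}\;2^{-|i-i_0|/4}\le C\omega .\qquad∎
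$$

To use Slepian's inequality we must also equalize variances. Put
$$
c_v=D[v]-\mathbb EW_v^2,\qquad a_v^\pm=\tfrac12(\omega\pm c_v/\omega).
$$
Since $|D[v]|\le s\Delta\le\omega^2$ and $\mathbb EW_v^2=\frac\pi2(\mathbb E|W_v|)^2\le C\omega^2$, we have $|a_v^\pm|\le C\omega$. Moreover $a_v^+a_{v'}^+-a_v^-a_{v'}^-=(c_v+c_{v'})/2$.

Take $G$, $G'$, $W$ and $\xi\sim\mathcal N(0,1)$ independent, and set
$$
X_v=v^\top G+W_v+a_v^+\xi,\qquad X_v'=v^\top G'+a_v^-\xi .
$$
By polarization,
$$
\mathbb EX'_vX'_{v'}-\mathbb EX_vX_{v'}=\tfrac12\big\{\mathbb E(W_v-W_{v'})^2-D[v-v']\big\}.
$$
This is nonnegative, and it vanishes when $v=v'$. The inequality of Slepian (1962) gives $\mathbb P(X_v\le t_v\ \forall v)\le\mathbb P(X'_v\le t_v\ \forall v)$. Applying Lemma 1 to both sides yields
$$
\mathbb P(G\in A)\le\mathbb P(G'\in A)+C\sqrt\Lambda\,\omega .
$$
Exchanging $G$ and $G'$ completes the proof. ∎

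### S3 Proofs of Theorem 2 and Corollary 1

**Lemma 3.** *Let $a\ge3$, and let $\mathcal U$ be a finite set of unit vectors. Suppose that independent uniform $u,u'\in\mathcal U$ satisfy $\mathbb E\cosh(2a^2u^\top u')\le e$. Then there is a nonempty $\mathcal T\subseteq\mathcal U$ such that $Y=\max_{u\in\mathcal T}u^\top g$ satisfies*
$$
\mathbb P(a<Y\le a+1/a)\ge1/200.
$$

*Proof.* Let $\phi$ and $\bar\Phi$ be the standard normal density and tail, and put $\pi_a=\bar\Phi(a)$. For standard normals $X,X'$ with correlation $\varrho$, the identity of Plackett (1954) reads
$$
\mathbb P(X>a,X'>a)=\pi_a^2+\int_0^\varrho\frac{e^{-a^2/(1+z)}}{2\pi\sqrt{1-z^2}}\,dz .
$$
For $\varrho\ge0$, use $1/(1+z)\ge1-z$, $\arcsin\varrho\le\pi\varrho/2$ and $\phi(a)\le2a\pi_a$. With $x=a^2\varrho$, and since $2xe^x\le e^{2x}-1$, the probability is at most
$$
\pi_a^2(1+2\pi xe^x)\le2\pi\,\pi_a^2\cosh(2a^2\varrho).
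$$
The last expression is also an upper bound when $\varrho<0$.

Choose an integer $M$ with $\kappa=M\pi_a\in[1/60,1/30]$. Let $\mathcal T$ consist of $M$ independent uniform draws from $\mathcal U$. We have $\bar\Phi(a+1/a)\le\pi_a/e$. By Bonferroni's inequalities, the average over $\mathcal T$ of $\mathbb P(Y>a)-\mathbb P(Y>a+1/a)$ is at least
$$
\kappa-\pi e\kappa^2-\kappa/e\ge1/200 .
$$
Some realization of $\mathcal T$ attains this value. ∎

**Lemma 4.** *Let $C\le m\le r$ with $C$ sufficiently large, and put $H=r\log m$. There are a correlation matrix $\Sigma$ indexed by $[r]\times[m]$, with $\|\Sigma-I\|_{\max}\le128/\sqrt H$, and a set $\mathcal S\subseteq[m]^r$ with the following property. Let*
$$
F(x)=\max_{\mathbf j\in\mathcal S}r^{-1/2}\sum_{i=1}^rx_{i,j_i},\qquad \eta^\theta\sim\mathcal N\big(0,(1-\theta)\Sigma+\theta I\big).
$$
*Then $\operatorname{Var}F(\eta^\theta)\le4$ for $0\le\theta\le1$, and $\mathbb EF(\eta^\theta)-\mathbb EF(\eta^0)\ge\sqrt H/8$ for $1/4\le\theta\le1$.*

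*Proof.* Choose a prime $q\in[\sqrt H/32,\sqrt H/16]$. There are $q^5\ge r^2\ge rm$ polynomials of degree at most $4$ over $\mathbb F_q$, and two distinct ones have graphs that meet in at most four points. Normalized indicators of $rm$ such graphs give unit vectors $b_{i,j}\in\mathbb R^{q^2}$ whose pairwise inner products are at most $4/q$ in absolute value.

Put $b(\mathbf j)=r^{-1/2}\sum_ib_{i,j_i}$. If the $b_{i,j}$ are multiplied by independent random signs, then $\|b(\mathbf j)\|_2^2$ has mean one for each $\mathbf j$. Fix signs for which its average over $\mathbf j\in[m]^r$ is at most one. Let $\Sigma$ be the Gram matrix of the signed vectors, and let
$$
\mathcal S=\{\mathbf j:\|b(\mathbf j)\|_2\le2\}.
$$
By Markov's inequality, $\mathcal S$ contains at least three quarters of $[m]^r$.

Each linear form in $F(\eta^\theta)$ has variance at most $4$, so the Gaussian Poincaré inequality gives the variance bound. Writing $\eta^0_{i,j}=b_{i,j}^\top g$, we also get
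$$
\mathbb EF(\eta^0)\le2\,\mathbb E\|g\|_2\le2q\le\sqrt H/8.
$$

For $\eta^1$, the vector $\mathbf j^*$ of row-wise maximizers is uniform on $[m]^r$ and independent of the row maxima. Each row maximum has mean at least $\sqrt{\log m}$, since $m$ is large. On the event $\mathbf j^*\notin\mathcal S$, bound $F$ below by one fixed linear form, which is standard normal. This gives
$$
\mathbb EF(\eta^1)\ge\tfrac34\sqrt H-1\ge\tfrac12\sqrt H.
$$
Write $\eta^\theta=\sqrt{1-\theta}\,\eta^0+\sqrt\theta\,\eta^1$ with independent terms. Since $F$ is convex and positively homogeneous, $\mathbb EF(\eta^\theta)\ge\sqrt\theta\,\mathbb EF(\eta^1)\ge\sqrt H/4$ for $\theta\ge1/4$. ∎

*The construction.* Set
$$
r=\lfloor s/2\rfloor,\qquad m_1=\lfloor p/(4r)\rfloor,\qquad m=\min(m_1,r),\qquad H=r\log m,
$$
$$
2a^2=r\log\big(1+\sqrt{m_1/r}\big),\qquad \sigma=\min\{\Delta^{1/2}H^{1/4},\,1/(a\sqrt H)\}.
$$
For large $C_0$, Lemma 4 applies, $a\ge3$, $H\asymp L_*$ and $a^2\asymp\Lambda_*$.

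Let $\xi_i$ and $\zeta_{i,j}$, for $i\in[r]$ and $j\in[m_1]$, be independent standard normals that are independent of $\eta^\theta$. Put $\zeta_{i,-j}=-\zeta_{i,j}$. Define $G^\theta$ to have the following $2r$ blocks of coordinates:
$$
(\zeta_{i,j}-\xi_i)_{1\le|j|\le m_1}\quad(i\in[r]),\qquad (\xi_i+\sigma\eta^\theta_{i,j})_{j\in[m]}\quad(i\in[r]). \tag{S.5}
$$
These use at most $p$ coordinates. Fill the others with independent standard normals, and let $\Xi_\theta=\operatorname{Cov}(G^\theta)$. Its diagonal entries are at most $2$, and
$$
\|\Xi_\theta-\Xi_0\|_{\max}\le128\sigma^2/\sqrt H\le128\Delta.
$$

Let $\mathcal I$ consist of the transversals, meaning the sets with exactly one coordinate from each block. On a transversal, $\Xi_\theta$ dominates the direct sum of $r$ copies of $\left(\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\right)$. Its smallest eigenvalue there is thus larger than $1/3$.

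*The statistic.* The sums $r^{-1/2}\sum_i\zeta_{i,j_i}$ have the form $u^\top g$ with unit vectors $u$. For independent uniform choices, $r\,u^\top u'$ is a sum of $r$ independent variables. Each equals $1$ or $-1$ with probability $1/(2m_1)$ apiece, and $0$ otherwise. Since $\cosh\log(1+x)-1\le x^2$ for $x\ge0$,
$$
\mathbb E\cosh(2a^2u^\top u')=\Big(1+\frac{\cosh(2a^2/r)-1}{m_1}\Big)^r\le(1+1/r)^r\le e .
$$
Take $\mathcal T$ and $Y$ from Lemma 3.

Let $\mathcal X$ be the set of indicator vectors of the transversals whose first $r$ choices come from $\mathcal T$ and whose last $r$ choices come from $\mathcal S$. The $\xi_i$ cancel along every transversal, so
$$
T_\theta:=\max_{x\in\mathcal X}r^{-1/2}x^\top G^\theta=Y+\sigma F(\eta^\theta).
$$
Each event $\{T_\theta\le t\}$ says that $G^\theta$ lies in a member of $\mathcal A(s,\mathcal I)$ that does not depend on $\theta$.

*The discrepancy.* Let $1/4\le\theta\le1$. Put $\mu=\sigma\mathbb EF(\eta^0)$, $h=\sigma\sqrt H/8\le1/a$, and
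$$
\psi(t)=\min\{(t-a-\mu)_+,\,2/a\}.
$$
This function is nondecreasing and 1-Lipschitz. On the event $a<Y\le a+1/a$, we have $\psi(Y+\mu+h)-\psi(Y+\mu)=h$. Lemmas 3 and 4 therefore give
$$
\mathbb E\psi(T_\theta)-\mathbb E\psi(T_0)\ge\mathbb E\psi(Y+\mu+h)-\mathbb E\psi(Y+\mu)-4\sigma\ge\frac h{200}-4\sigma\ge\frac h{400}+2\sigma, \tag{S.6}
$$
where the last step uses that $H$ is large. The left side is the integral of $\mathbb P(T_0\le t)-\mathbb P(T_\theta\le t)$ over an interval of length $2/a$. Hence
$$
\rho_{\mathcal I}(\Xi_0,\Xi_\theta)\ge\frac{ah}{800}\ge c\min\big\{1,(\Delta\Lambda_*L_*^{3/2})^{1/2}\big\},\qquad 1/4\le\theta\le1. \tag{S.7}
$$
Theorem 2 follows by running the construction with $\Delta/512$ and taking $\Xi=4\Xi_0$, $\Xi'=4\Xi_1$. ∎

*Proof of Corollary 1.* In the first range, $L\asymp_\varepsilon L_*\asymp_\varepsilon\Lambda_*\asymp_\varepsilon s\log p$ and $\Lambda\le L$. In the second, $L\asymp L_*=s\log(p/s)$ and $\Lambda\asymp\Lambda_*\asymp\sqrt p$.

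For the last claim, if $s\le p^{1/3}$ then $\Lambda\le C\Lambda_*$ and $L\le CL_*\log p$. If $s>p^{1/3}$ then $L\le CL_*$ and $\Lambda\le C\Lambda_*\log p$. ∎

In the next two proofs, it is enough to obtain (Moment) with a universal $b>0$ and a covariance difference at most $C\Delta$. The same rescaling then gives the stated results.

### S4 Proof of Theorem 3

Write $l=l_N$. The quadratic spectral kernel is
$$
\mathcal K(x)=\frac{3(\sin z-z\cos z)}{z^3}=1-\frac{z^2}{10}+\frac{z^4}{280}+O(z^6),\qquad z=\frac{6\pi x}5 .
$$
Define
$$
\mu_1=2-2\mathcal K(1/l),\qquad\mu_2=6-8\mathcal K(1/l)+2\mathcal K(2/l),\qquad \kappa=\mu_1/\mu_2,\qquad\theta=\mu_1^2/\mu_2 .
$$
With $z=6\pi/(5l)\to0$, we have $\mu_1\sim z^2/5$ and $\mu_2\sim3z^4/35$. Thus $\kappa\asymp l^2$ and $\theta\to7/15$.

*The data.* Use the construction of Section S3, and let $\Xi^\circ$ be the covariance obtained there by setting $\sigma=0$. Regard $\Sigma$ and $I$ as acting on the last $r$ blocks of (S.5), padded with zeros. Take independent i.i.d. sequences $G_t^\circ\sim\mathcal N(0,\Xi^\circ)$, $\eta_t\sim\mathcal N(0,\Sigma)$ and $\eta'_t\sim\mathcal N(0,I)$, and set
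$$
Z_t=G_t^\circ+\sigma\big\{\eta_t+\kappa(\eta_{t-1}-2\eta_t+\eta_{t+1})+\sqrt\kappa\,(\eta'_t-\eta'_{t-1})\big\}.
$$
This sequence is stationary and 2-dependent. Its variances are bounded because $\sigma\le Cs^{-1/2}$ and $\kappa\le Cp^{20\iota}\le C\sqrt s$.

With $u=2-2\cos\lambda$, its autocovariances satisfy
$$
\sum_j\Gamma_j\cos(j\lambda)=\Xi^\circ+\sigma^2\{(1-\kappa u)^2\Sigma+\kappa uI\}.
$$
Setting $\lambda=0$ gives $\sum_j\Gamma_j=\Xi_0$. The linear substitution of $\mathcal K(j/l)$ for $\cos(j\lambda)$ sends $u$ to $\mu_1$ and $u^2$ to $\mu_2$. Since $1-2\kappa\mu_1+\kappa^2\mu_2=1-\theta$ and $\kappa\mu_1=\theta$, we obtain
$$
\sum_j\mathcal K(j/l)\Gamma_j=\Xi_\theta.
$$

*Finite-sample errors.* We have $\Xi=\sum_{|j|\le2}(1-|j|/N)\Gamma_j$, so $\|\Xi-\Xi_0\|_{\max}\le C/N=o(\Delta)$. In particular, $\Xi$ satisfies (Moment) with $b=1/2$ for large $p$.

An entry of $\widehat\Xi_N$ has the form $N^{-1}y^\top P\Theta Py'$. Here $y,y'\in\mathbb R^N$ are two coordinate series, $P$ is the centering projection, and $\Theta_{tt'}=\mathcal K((t-t')/l)$. The covariance matrix of $(y,y')$ has operator norm at most $C$, and $\|\Theta\|_{\rm op}\le Cl$.

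Since $P\Theta P-\Theta$ has rank at most two, the mean of the entry differs from the corresponding entry of $\Xi_\theta$ by $O(l/N)$. The variance formula for Gaussian quadratic forms bounds its variance by $CN^{-2}\|P\Theta P\|_F^2\le Cl^2/N$. Summing over the $p^2$ entries gives
$$
\|\widehat\Xi_N-\Xi_\theta\|_{\max}=O_{\mathbb P}(pl/\sqrt N)=o_{\mathbb P}(p^{-3})=o_{\mathbb P}(\Delta).
$$
Hence $\Delta_N\le129\Delta$ with probability tending to one.

By Theorem 1, both $\rho_{\mathcal I}(\Xi_0,\Xi)$ and $\rho_{\mathcal I}(\Xi_\theta,\widehat\Xi_N)$ are $o_{\mathbb P}\{(\Delta\Lambda L^{3/2})^{1/2}\}$. In the stated ranges, (S.7) gives $\rho_{\mathcal I}(\Xi_0,\Xi_\theta)\ge c_\varepsilon(\Delta\Lambda L^{3/2})^{1/2}$. The triangle inequality finishes the proof. ∎

### S5 Proof of Theorem 4

Let $k=2\lfloor s/200\rfloor$. Apply Section S3 with sparsity $k$ and dimension $k^3$, and discard the filler coordinates. We obtain $\Xi_0$, $\Xi_1$, $\sigma$ and $\mathcal X\subseteq\{0,1\}^n$, where $k^3/4\le n\le k^3$ and the $n$ coordinates form $k$ blocks. Here $H\asymp a^2\asymp s\log s$.

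Put $R=s-20k$ and $k'=\lfloor s/20\rfloor$. Then $R\ge4s/5\ge16k'$ and $k'\le n$.

**Lemma 5.** *There is a matrix $B\in[n]^{R\times n}$ such that every $k'$-sparse $x\in\mathbb R^n$ satisfies $|(Bx)_i|\ge\|x\|_\infty$ for more than $3R/4$ indices $i$.*

*Proof.* Draw the entries independently and uniformly from $[n]$. Consider the $k'$-sparse vectors $x$ with $\|x\|_\infty=1$ and entries in $n^{-2}\mathbb Z$. There are at most $(3n^3)^{k'}$ of them.

For each such $x$, we have $\mathbb P\{|(Bx)_i|<2\}\le4/n$. To see this, condition on all entries of row $i$ except one that multiplies $\pm1$. The probability that $|(Bx)_i|<2$ in at least $R/4$ rows is therefore at most $2^R(4/n)^{R/4}\le(64/n)^{4k'}$. For large $n$, a union bound gives a matrix $B$ for which this occurs for none of these $x$.

For a general nonzero $k'$-sparse $x$, normalize to $\|x\|_\infty=1$ and round the entries toward zero into $n^{-2}\mathbb Z$. The rounding changes each $(Bx)_i$ by at most $k'/n\le1$. ∎

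*The enlarged covariance.* Let $\delta=\sigma/s^5$. Write vectors in $\mathbb R^p$ as
$$
v=(x^{(1)},\dots,x^{(20)},\ \delta y,\ z),\qquad x^{(d)}\in\mathbb R^n,\quad y\in\mathbb R^{[R]\times[kn]},
$$
where $z$ holds the remaining coordinates. This is possible since $20n+Rkn\le s^5\le p$.

The blocks of the twenty vectors $x^{(d)}$ and the rows of $y$ together make $20k+R=s$ blocks. Let $\beta_1,\dots,\beta_s$ be the sums of the entries of $(x^{(1)},\dots,x^{(20)},y)$ over these blocks. Let $\mathcal R(v)$ be the vector that lists all the linear forms
$$
x_j^{(d)}-x_j^{(1)},\qquad \beta_i-\beta_{i'},\qquad \sum_{j=1}^{kn}j\,y_{i,j}-(Bx^{(1)})_i .
$$
For $\theta\in\{0,1\}$, define a covariance matrix through its quadratic form:
$$
\widetilde\Xi_\theta[v]=\Xi_\theta[x^{(1)}]+\|\delta y\|_2^2+\|z\|_2^2+n^6\|\mathcal R(v)\|_2^2. \tag{S.8}
$$
Then $\|\widetilde\Xi_1-\widetilde\Xi_0\|_{\max}\le128\Delta$. Since $\sigma^2\ge\min(\Delta,s^{-3})$, the diagonal entries are at most $s^C/\Delta$.

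*Non-degeneracy.* Let $v$ be $s$-sparse and put $\tau=\|\mathcal R(v)\|_2$. We claim that $\|x^{(1)}\|_2^2\le3\widetilde\Xi_\theta[v]$.

If each of the $s$ blocks contains a nonzero entry, then each contains exactly one. The support of $x^{(1)}$ is then a transversal, and the claim follows from Section S3.

Otherwise some block vanishes, so $|\beta_i|\le\tau$ for all $i$. Let $x$ agree with $x^{(1)}$ at the positions where all twenty vectors $x^{(d)}$ are nonzero, and let it vanish elsewhere. Then $x$ is $k'$-sparse and $\|x-x^{(1)}\|_\infty\le\tau$.

By Lemma 5, more than $3R/4>s/2$ indices $i$ satisfy $|(Bx)_i|\ge\|x\|_\infty$. Since $y$ is $s$-sparse, for one of these indices row $i$ of $y$ has at most one nonzero entry. That entry equals the row sum, so $|\sum_jj\,y_{i,j}|\le kn\tau$. Consequently
$$
\|x^{(1)}\|_\infty\le\tau+|(Bx)_i|\le\tau+n^2\tau+|(Bx^{(1)})_i|\le(2+n^2+kn)\tau\le3n^2\tau .
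$$
Thus $\|x^{(1)}\|_2^2\le9n^5\tau^2\le\widetilde\Xi_\theta[v]$, which proves the claim.

Since $\|x^{(d)}\|_2\le\|x^{(1)}\|_2+\tau$, the claim and (S.8) give $\|v\|_2^2\le C\widetilde\Xi_\theta[v]$. This is (Moment) on $\mathcal I_0$ with a universal $b$.

*The discrepancy.* For $x\in\mathcal X$, define $v(x)$ by
$$
x^{(1)}=\dots=x^{(20)}=x,\qquad y_{i,j}=\mathbb I\{j=(Bx)_i\},\qquad z=0 .
$$
Since $(Bx)_i\in[kn]$, this vector has exactly $s$ nonzero entries, and $\mathcal R(v(x))=0$.

By (S.8), we can realize $\widetilde G^\theta\sim\mathcal N(0,\widetilde\Xi_\theta)$ so that $v(x)^\top\widetilde G^\theta=x^\top G^\theta+\delta y^\top g$ for all $x\in\mathcal X$, with $g\in\mathbb R^{Rkn}$. The statistic $\widetilde T_\theta=\max_{x\in\mathcal X}r^{-1/2}v(x)^\top\widetilde G^\theta$, where $r=k/2$, therefore satisfies
$$
\mathbb E|\widetilde T_\theta-T_\theta|\le\delta\,\mathbb E\|g\|_1\le\sigma.
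$$
By (S.6), $\mathbb E\psi(\widetilde T_1)-\mathbb E\psi(\widetilde T_0)\ge h/400$. As in (S.7),
$$
\rho_{\mathcal I_0}(\widetilde\Xi_0,\widetilde\Xi_1)\ge ah/800\ge c\min\{1,\Delta^{1/2}(s\log s)^{5/4}\}.\qquad∎
$$

### S6 Proof of Theorem 5

*Part (i).* Proposition 5 of Chernozhukov and Koike (2026) states the following. Let $X\sim\mathcal N(0,S)$ have unit variances, and let $X'\sim\mathcal N(0,S')$. Suppose that $|(S'-S)[w]|\le d\,S[w]$ for all $w$ of the form $e_j$ or $e_j\pm e_k$. Then the probabilities of any rectangle under the two laws differ by at most $Cd\,(\mathbb E\|X\|_\infty)^2$.

For the set (S.1), apply this to $X_v=v^\top G/\sigma_v$ and $X'_v=v^\top G'/\sigma_v$. The vectors $v/\sigma_v$ and $v/\sigma_v\pm v'/\sigma_{v'}$ are $2s$-sparse, so we may take $d=2s\Delta$. The result follows from (S.2).

*Part (ii).* Choose $s$ disjoint blocks of $m=\lfloor p/s\rfloor$ coordinates, and let $\mathcal U$ consist of the normalized indicators of their transversals. With $2a^2=s\log(1+m/s)$,
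$$
\mathbb E\cosh(2a^2u^\top u')\le\mathbb Ee^{2a^2u^\top u'}=\Big(1+\frac{e^{2a^2/s}-1}m\Big)^s\le e .
$$
For large $p$ we have $a^2\ge c_\varepsilon s\log p\ge9$, so Lemma 3 supplies a maximum $Y$. Under the covariance $I_p+\Delta\mathbf 1\mathbf 1^\top$, the same statistic has the law of $Y+\sqrt{s\Delta}\,\xi$, where $\xi$ is an independent standard normal.

Let $d(t)$ be the Kolmogorov distance between $Y$ and $Y+\sqrt t\,\xi$. Convolution does not increase this distance, so $d(t+t')\le d(t)+d(t')$.

If $t\ge t_0:=(400/a)^2$, then $Y+\sqrt t\,\xi$ lies in $(a,a+1/a]$ with probability at most $1/400$. Hence $d(t)\ge1/800$. Subadditivity now gives
$$
d(s\Delta)\ge\frac1{800\lceil t_0/(s\Delta)\rceil}\ge c\min(1,s\Delta a^2)\ge c_\varepsilon\min(1,\Delta s^2\log p).\qquad∎
$$
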